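# On model selection consistency of cross-validated LASSO with and without scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** LASSO tuned by cross validation is generally believed to select too many variables because of its shrinkage bias. We determine how much bias $K$-fold cross validation actually tolerates. We consider a Gaussian linear model with $m\to\infty$ correlated variables, of which $s$ are relevant, under irrepresentable and signal strength conditions. To each of LASSO, Hagiwara's LASSO with scaling, and relaxed LASSO we attach an explicit bias dimension $B=m^{\kappa+o(1)}$. If $\kappa<1/K$, cross validation selects exactly the true model with probability tending to one. If $\kappa>1/K$, it selects $m^{(K\kappa-1)/(K-1)+o(1)}$ noise variables. For LASSO, $B=s$, so ordinary cross-validated LASSO is selection consistent below the sharp boundary $s=m^{1/K}$. For LASSO with scaling, the formula for $B$ identifies the signals for which scaling moves this boundary. For relaxed LASSO, $B=1$, which proves a conjecture of Meinshausen in this model. In contrast, tuning by Stein's unbiased risk estimate is inconsistent whenever $\kappa>0$.

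## 1. Introduction

LASSO [13] recovers the true model under an irrepresentable condition if its regularization parameter is suitably chosen [16, 19]. In applications the parameter is chosen by an estimate of prediction error, and the known results on such choices are negative. Leng, Lin and Wahba [8] and Meinshausen and Bühlmann [10] showed that the prediction-optimal parameter does not give consistent selection. Shao [12] showed that, in fixed dimension, consistency of cross validation calls for a vanishing training fraction.

Hagiwara [5] attributed the difficulty to bias: a parameter large enough to remove the noise variables shrinks the true coefficients so much that a prediction criterion rejects it. The remedy proposed there is to multiply the LASSO estimator by a least squares scaling value and to minimize SURE (Stein's Unbiased Risk Estimate). Holter and Stallrich [6] combined this scaling with cross validation. Meinshausen [9] removed the bias by a second fit, called relaxed LASSO, and conjectured that its $K$-fold cross-validated version is selection consistent; see [4, 18].

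The high-dimensional theory of cross validation has not settled these questions. Homrighausen and McDonald [7] proved risk consistency. Chetverikov, Liao and Chernozhukov [3] obtained nearly optimal rates and bounded the model size by $s$ times a power of a logarithm. Feng and Yu [4] proved a restricted selection consistency for a modified procedure whose training fraction tends to zero. For $m$ proportional to the sample size, Zhu and Jiang [20] determined when the cross-validated parameter exceeds the full-sample optimum.

In this article, we give a sharp answer for ordinary $K$-fold cross validation. Its mechanism is simple. Suppose that $N$ samples are used and the noise variance is one. At $\lambda=\{2(1-\ell)\log m/N\}^{1/2}$, about $m^{\ell}$ noise variables enter, and they add about $m^\ell/N$ to the prediction error. The bias adds about $B/N$, up to logarithmic factors. Cross validation balances the two and takes $\ell=\kappa$. It does so at $N=n(K-1)/K$, however, and the same $\lambda$ is then applied to all $n$ samples, where it corresponds to

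$$\ell=\frac{K\kappa-1}{K-1}.$$

This is negative exactly when $\kappa<1/K$. In particular, plain LASSO is consistent when $s$ is polynomially smaller than $m^{1/K}$. There is no conflict with [8, 10], where tuning and fitting refer to the same sample size.

We use the primal-dual witness method of Wainwright [16]. The critical level for LASSO and the idea of a lower bound at small $\lambda$ are found in Bellec's noise barrier [2]. Yang [17] observed that a fixed splitting ratio can separate procedures whose losses differ by much more than $1/n$. The main difficulty here is that the cost of the noise variables can be far smaller than the estimation error $s/n$, so oracle inequalities do not detect it. We therefore analyze the difference from the least squares fit on the true model, over the whole range of $\lambda$.

Section 2 gives the framework and some facts on LASSO. Section 3 evaluates the validation error and proves the main results. Section 4 gives examples, and Section 5 concludes.

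## 2. LASSO with scaling under cross validation

### 2.1 Regression problem and estimators

We observe $n$ independent copies of $(x,y)$, where $y=x'\beta+\varepsilon$, $x\sim N(0,\Sigma)$ in $\mathbb R^m$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. Let $S$ be the support of $\beta$, and put

$$s=|S|\ge1,\quad z=\operatorname{sgn}\beta_S,\quad w=\Sigma_{SS}^{-1}z,\quad \beta_{\min}=\min_{j\in S}|\beta_j|.$$

Variables outside $S$ are called noise variables. Subvectors are padded with zeros when needed, and $\|v\|_M^2=v'Mv$.

For a subsample $(X,y)$ of size $N$, with columns $x_j$, the LASSO estimator is

$$\hat b_\lambda=\arg\min_b\ \frac1{2N}\|y-Xb\|^2+\lambda\|b\|_1 .\tag{1}$$

Almost surely it is unique and the columns in its active set $A_\lambda$ are linearly independent [14]. Thus $|A_\lambda|\le N$. Given a finite set $\Lambda\subset(0,\infty)$, we consider three methods.

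- **LASSO** has the candidates $\hat b_\lambda$, $\lambda\in\Lambda$.
- **LASSO-S** has the candidates $\hat\alpha\hat b_\lambda$, where
$$\hat\alpha=\frac{y'X\hat b_\lambda}{\|X\hat b_\lambda\|^2}=1+\frac{N\lambda\|\hat b_\lambda\|_1}{\|X\hat b_\lambda\|^2},\tag{2}$$
and $\hat\alpha=1$ if $\hat b_\lambda=0$. This is the scaling of [5] with its stabilizing constant set to zero.
- **R-LASSO** (relaxed LASSO) has a candidate for each $\lambda\in\Lambda$ and $\lambda'\in\Lambda\cup\{0\}$ with $\lambda'\le\lambda$. It minimizes the cost in (1) with parameter $\lambda'$ over vectors supported in $A_\lambda$.

Fix $K\ge2$ and split the data into $K$ equal folds. Cross validation fits each candidate without one fold, computes its mean squared error on that fold, and minimizes the sum over folds. Ties are resolved in favor of the smallest $\lambda$. The method is then run on all $n$ samples with the selected $\hat\lambda$ (and $\hat\lambda'$), which gives the *final estimator*. Keeping $\lambda$ fixed under the normalization (1) is the usual convention, as in [3, 20] and glmnet.

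We let $m\to\infty$, with $n,\beta,\Sigma,\sigma,\Lambda$ depending on $m$, and assume the following.

- **(A1)** $s=m^{\theta+o(1)}$ and $n\ge m^\nu$ for constants $0\le\theta<\nu<1$.
- **(A2)** $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$ for a constant $C_0$.
- **(A3)** The vectors $\gamma_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$, $j\notin S$, satisfy $\|\gamma_j\|_1\le\rho$ for a constant $\rho<1-\sqrt\theta$.
- **(A4)** $\beta_{\min}\big/\big(\|w\|_\infty\,\sigma\sqrt{\log m/n}\big)\to\infty$.
- **(A5)** $\Lambda$ is nonrandom and $|\Lambda|=m^{o(1)}$. For all fixed $0<a<a'$, it meets the interval $\sigma\sqrt{\log m/n}\,[a,a']$ when $m$ is large.

Both $m\gg n$ and $m\le n$ are allowed. For $\theta=0$, (A3) is the irrepresentable condition in the form used in [16]. For fixed $\sigma$, the grid $\{n^{-1/2}(1+1/\log m)^i:|i|\le\log^3m\}$ satisfies (A5).

We define the *bias dimension* by $B=s$ for LASSO, $B=1$ for R-LASSO, and

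$$B=1+B_0+\frac{s^2}{n}+\frac{\sigma s^{3/2}}{\sqrt n\,\|\beta\|},\qquad B_0=z'\Sigma_{SS}^{-1}z-\frac{\|\beta\|_1^2}{\beta'\Sigma\beta}\tag{3}$$

for LASSO-S. The bias of LASSO has direction $w$, and $B_0=\min_t\|w-t\beta\|_\Sigma^2$ is the part that no scalar can remove. We always have $B=O(s)$.

### 2.2 Some facts on the LASSO estimate

In all proofs we rescale so that $\sigma=1$. "Whp" means with probability tending to one. The symbols $O$, $o$ and $\asymp$ hold whp and uniformly over the candidates concerned. The constants $c,C>0$ do not depend on $m$. We write $U\asymp_PV$ if $U=O_P(V)$ and $V=O_P(U)$. The standard Gaussian and Bernstein inequalities used below are in [15].

Fix a subsample of size $N=n$ or $N=n(K-1)/K$, and put

$$\tau=\sqrt{2\log m/N},\qquad \ell=\ell(\lambda)=1-\lambda^2/\tau^2,\qquad G=X'X/N .$$

We call $\ell$ the level of $\lambda$ and write $\ell_+=\max(\ell,0)$. Note that $s\tau^2\le m^{\theta-\nu+o(1)}$. Let $b^o$ be the least squares estimator on $S$, and define

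$$e=b^o-\beta,\quad r=y-Xb^o,\quad \xi=X'r/N,\quad \hat w=G_{SS}^{-1}z,\quad \hat q=G\hat w .$$

Then $\xi_S=0$ and $\hat q_S=z$.

For $j\notin S$, write $x_j=X_S\gamma_j+W_j$. The matrix $W$ is independent of $(X_S,y)$. Its rows are $N(0,\Omega)$, where $\Omega=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$. The subtracted matrix has rank at most $s$, so (A2) gives

$$\sum_{j\notin S}(1-\Omega_{jj})\le Cs,\qquad \sum_{j\notin S}(\gamma_j'v)^2\le C\|v\|^2 .\tag{4}$$

It is known [11, 1] that, under (A2), whp

$$c\|v\|^2-C\tau^2\|v\|_1^2\le\|v\|_G^2\le C\|v\|^2+C\tau^2\|v\|_1^2\quad\text{for all }v .\tag{5}$$

Hence $\|v\|_G\asymp\|v\|$ for vectors with $o(N/\log m)$ nonzero entries. By (5) and duality, for all $v$ and all $|J|\le2N$,

$$\|v_J\|_G^2\le C\log m\,\|v_J\|^2,\qquad \|(Gv)_J\|^2\le C\log m\,\|v\|_G^2 .\tag{6}$$

The first two lemmas do not use (A4).

**Lemma 1.** *The following hold whp.*

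1. $\|G_{SS}-\Sigma_{SS}\|_{\rm op}=O_P(\sqrt{s/N})$, $\ \|\hat w-w\|=O_P(s/\sqrt N)$, $\ \|\hat w\|_G^2\asymp s$, and $\|\hat w\|_\infty\le2\|w\|_\infty$.
2. $\|r\|^2/N=1+o(1)$, $\ \|e\|_\infty\le C\tau$, $\ \|e\|=O_P(\sqrt{s/N})$, and $\|e\|_\Sigma^2=s/N+o(s/N+\tau^2)$.
3. $\|\xi\|_\infty\le C\tau$ and $\max_{j\notin S}|\hat q_j-\gamma_j'z|=o(1)$.

*Proof.* The first bound is the standard one for a Wishart matrix, and it implies the next two.

The law of $\Sigma_{SS}^{1/2}(\hat w-w)$ is invariant under orthogonal maps that fix $\Sigma_{SS}^{1/2}w$. Its component along that vector contributes $o(1)w$ to $\hat w-w$. The remaining component has norm $O_P(s/\sqrt N)$ and a uniform direction in dimension $s-1$, so it contributes $O_P(\tau\sqrt s)$ in the maximum norm. Since $\|w\|_\infty\ge z'w/s\ge1/C_0$, part 1 follows.

Part 2 follows from $\|r\|^2\sim\chi^2_{N-s}$, $e\mid X_S\sim N(0,G_{SS}^{-1}/N)$ and $N\|e\|_G^2\sim\chi_s^2$. For part 3, condition on $(X_S,y)$ and apply a union bound to $\xi_j=W_j'r/N$ and $\hat q_j-\gamma_j'z=W_j'X_S\hat w/N$. ∎

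Put $\bar b_\lambda=b^o-\lambda\hat w$ and $\zeta=X'(y-X\bar b_\lambda)/N=\xi+\lambda\hat q$.

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $\delta>0$ such that whp, for all $\lambda>0$:*

1. *The set $J_\lambda=\{j\notin S:|\zeta_j|>\lambda-\delta\tau\}$ has at most $m^{\ell_++\epsilon}$ elements.*
2. *If $\ell\ge\epsilon$, at least $m^{\ell-\epsilon}$ indices $j\notin S$ satisfy $\min(|\xi_j|,|\zeta_j|)>\lambda+\delta\tau$.*

*Proof.* Call $j\notin S$ regular if $|\gamma_j'z|\le\delta$ and $\Omega_{jj}\ge1-\delta$. By (4), only $O(s)$ indices are irregular. The vector $Z=W'r/\|r\|$ is $N(0,\Omega)$, and $\xi_j/\tau=(1+o(1))Z_j/\sqrt{2\log m}$.

Fix $t\in[0,1]$. If $\lambda\ge t\tau$ and $j\in J_\lambda$, then $|\xi_j|/\tau>t(1-|\hat q_j|)-\delta$. Here $|\hat q_j|\le2\delta$ for regular $j$, and $|\hat q_j|\le\rho+\delta$ otherwise. By Markov's inequality, whp the numbers of regular and irregular indices with this property are at most

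$$m^{1-t^2+O(\delta)}\quad\text{and}\quad m^{\theta-(1-\rho)^2t^2+O(\delta)},$$

with absolute constants in $O(\delta)$. By (A3), $\theta-(1-\rho)^2t^2\le1-t^2$. Letting $t$ range over a finite grid of $[0,1]$ with mesh $\delta$ gives part 1.

Each row of $\Omega$ has at most $C_0^2/\delta^2$ entries exceeding $\delta$ in absolute value. We can therefore choose greedily $cm$ regular indices whose pairwise covariances are at most $\delta$. For fixed $u\in(0,1)$, split them into $\lceil m^{1-u^2}\rceil$ blocks of size $m^{u^2+o(1)}$.

Within a block, $\mathbb E(Z_j-Z_k)^2\ge2(1-2\delta)$. By the Sudakov–Fernique inequality, each block maximum has mean at least $(u-2\delta-o(1))\sqrt{2\log m}$. Its variance is at most one. Hence, whp, at least half of the blocks contain an index with $\xi_j\ge(u-4\delta)\tau$. For $\lambda\le\tau$, such an index also has $\zeta_j\ge(u-6\delta)\tau$. Choosing $u$ from a finite grid with $7\delta<u-\lambda/\tau\le8\delta$ gives part 2. ∎

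By (A4) and (A5), we can fix $\bar\lambda\in\Lambda$ such that $\bar\lambda/\tau\to\infty$ and $\bar\lambda\|w\|_\infty=o(\beta_{\min})$. Lemma 1 then gives

$$\bar b_{\lambda,j}=(1+o(1))\beta_j\quad\text{for all }j\in S,\ 0\le\lambda\le\bar\lambda .\tag{7}$$

In particular, $\hat q$ is a subgradient of $\|\cdot\|_1$ at $\bar b_\lambda$ in this range. We write

$$T=A_\lambda\setminus S,\qquad f_\lambda=|T|,\qquad d=\hat b_\lambda-\bar b_\lambda,\qquad R_\lambda=f_\lambda+N\|d\|^2 .$$

Thus $f_\lambda$ is the number of selected noise variables.

**Lemma 3.** *Fix $\epsilon\in(0,\nu/2)$. The following hold whp.*

1. *$f_\lambda=0$ for all $\lambda\in\Lambda$ with $\ell\le-\epsilon$, and this does not need (A4). If also $\lambda\le\bar\lambda$, then $\hat b_\lambda=\bar b_\lambda$.*
2. *$R_\lambda\le m^{\ell_++2\epsilon}$ for all $\lambda\le\bar\lambda$ with $\ell\le\nu-2\epsilon$.*
3. *$m^{\min(\ell,\nu)-2\epsilon}\le f_\lambda\le Cm^{2\epsilon}N\|d\|_G^2$ for all $\lambda$ with $\ell\ge\epsilon$.*

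*Proof.* Solve (1) over vectors supported in $S$. Let $\check z$ be the subgradient and $\check r=r+\lambda X_SG_{SS}^{-1}\check z$ the residual. For $j\notin S$,

$$x_j'\check r/N=\lambda\gamma_j'\check z+W_j'\check r/N .$$

Given $(X_S,y)$, the last term is centered Gaussian with standard deviation at most $(1+o(1)+C\lambda\sqrt s)/\sqrt N$. When $\ell\le-\epsilon$, this is at most $(1+o(1))\lambda/\sqrt{2(1+\epsilon)\log m}$.

By (4), $|\gamma_j'\check z|\le\delta$ except for $O(s)$ indices, and these have $|\gamma_j'\check z|\le\rho$. So the conditional probability that some $|x_j'\check r|/N$ reaches $\lambda$ is at most

$$m^{1-(1-\delta)^2(1+\epsilon)+o(1)}+m^{\theta-(1-\rho)^2+o(1)}\le m^{-c}$$

for small $\delta$. A union bound over $\Lambda$ shows that the restricted solution solves (1). For $\lambda\le\bar\lambda$ it equals $\bar b_\lambda$, by (7). This proves part 1.

Now let $\lambda\le\bar\lambda$, and take $\delta$ and $J=J_\lambda$ from Lemma 2. The optimality condition is $Gd=\zeta-\lambda\hat z$, where $\hat z$ is a subgradient of $\|\cdot\|_1$ at $\hat b_\lambda$. By (7), $(z-\hat z_S)'d_S\le0$. Also $|\zeta_j|-\lambda\le C\tau$. Therefore

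$$\|d\|_G^2\le\zeta'd_T-\lambda\|d_T\|_1\le C\tau\|d_{T\cap J}\|_1-\delta\tau\|d_{T\setminus J}\|_1 .\tag{8}$$

Every index in $T\setminus J$, and every index in Lemma 2(2), satisfies $|(Gd)_j|\ge\delta\tau$. By (6),

$$|T\setminus J|\le CN\|d\|_G^2,\qquad\text{and}\qquad \min(m^{\ell-\epsilon},N)\le CN\|d\|_G^2\ \text{ if }\ell\ge\epsilon .\tag{9}$$

In part 2, (8) gives $\|d\|_1\le C\sqrt{s+|J|}\,\|d\|$, and $(s+|J|)\tau^2\to0$. Thus $\|d\|\asymp\|d\|_G$ by (5), and (8) gives $\|d\|_G^2\le C\tau^2|J|$. Together with (9), this yields $R_\lambda\le C|J|\log m$.

In part 3, the upper bound follows from (9) and $f_\lambda\le\min(|J|,N)+|T\setminus J|$. For the lower bound we may assume $f_\lambda\le m^{\nu-\epsilon}$. Then $\|d\|\asymp\|d\|_G$, and (8) gives $\|d\|_G^2\le C\tau^2f_\lambda$. We conclude by (9). ∎

## 3. Model selection

Let $b$ be any candidate of any of the three methods, and put $\Delta=b-b^o$. Set $\alpha=\hat\alpha$ for LASSO-S and $\alpha=1$ otherwise. Set $\lambda'=\lambda$ for LASSO and LASSO-S. Let $D=\{j\in S:\operatorname{sgn}b_j\ne z_j\}$. By (7) and the optimality conditions,

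$$|\Delta_j|\ge\beta_{\min}/2\quad(j\in D),\qquad (G\Delta)_j=(\alpha-1)(Gb^o)_j-\alpha\lambda'z_j\quad(j\in S\setminus D).\tag{10}$$

### 3.1 The cost of noise variables

Neither scaling nor relaxation can hide the noise variables that LASSO has selected.

**Property 1.** *For each fixed $\eta>0$, whp all candidates satisfy $f_\lambda\le m^\eta(1+N\|\Delta\|^2)$.*

*Proof.* Take $7\epsilon<\min(\eta,\nu-\theta)$. If $\ell\le\epsilon$, then $f_\lambda\le m^{3\epsilon}$ by Lemma 3. So let $\ell>\epsilon$.

For LASSO and LASSO-S, $\Delta_T=\alpha d_T$ with $\alpha\ge1$. Hence (8) gives $\|d\|_G^2\le C\tau\sqrt{f_\lambda}\|\Delta\|$. By Lemma 3(3), $f_\lambda\le Cm^{4\epsilon}\log m\cdot N\|\Delta\|^2$.

For R-LASSO, suppose first that $f_\lambda\le N/\log^2m$. Then $\|\cdot\|_G\asymp\|\cdot\|$ on vectors supported in $S\cup T$. Since $\lambda'\le\beta_{\min}/2$, (10) gives $\lambda'\sqrt s\le C\|\Delta\|$. Optimality of $b$ gives $|\xi_j-(G\Delta)_j|\le\lambda'$ on $T$. Using (8), $\|\hat q\|_\infty\le1$ and $\lambda'\le\lambda$, we obtain

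$$\|d\|_G^2\le\xi'd_T-\lambda'(\|d_T\|_1-\hat q'd_T)\le d_T'G(\Delta+\lambda'\hat w)\le C\|d\|_G\|\Delta\| .$$

Lemma 3(3) gives the claim.

Suppose finally that $f_\lambda>N/\log^2m$. Then $\|d\|_G^2\ge m^{-3\epsilon}$ by Lemma 3(3), while $\lambda^2\|\hat w\|_G^2=o(m^{-3\epsilon})$. Monotonicity of subgradients gives $\hat z'd\ge\hat q'd=\hat w'Gd$. Hence

$$\frac{\|y-X\hat b_\lambda\|^2-\|r\|^2}{N}=\lambda^2\|\hat w\|_G^2-\|d\|_G^2-2\lambda\hat z'd\le-\tfrac12m^{-3\epsilon}.$$

Lowering the parameter on the fixed set $A_\lambda$ cannot increase the residual. Therefore $\|\Delta\|_G\ge(\|r\|-\|y-Xb\|)/\sqrt N\ge cm^{-3\epsilon}$. By (6), $\|\Delta\|^2\ge m^{-7\epsilon}$. The claim follows since $f_\lambda\le N$. ∎

### 3.2 The validation error

Let the subsample be a training set. Let $V$ be the mean squared error of $b$ on the held-out fold minus that of $b^o$. Cross validation minimizes the sum of $V$ over the folds. Define

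$$Q=\|\Delta\|_\Sigma^2+2\min(\alpha-1,1)\,s/N .$$

**Property 2.** *Whp all candidates satisfy $V\ge Q-o(Q+\tau^2)$. Those with $\alpha\le2$ satisfy $V=Q+o(Q+\tau^2)$.*

*Proof.* Given the training set, $V$ is an average of $n/K$ independent copies of $(x'\Delta)(x'\Delta+2x'e-2\varepsilon)$. This product of Gaussian variables has subexponential norm at most $C\|\Delta\|(1+\|\Delta\|)$. There are $m^{o(1)}$ candidates, so Bernstein's inequality bounds all deviations from the means by $o(\tau)\|\Delta\|(1+\|\Delta\|)$. Thus, without using (A4),

$$V=\|\Delta\|_\Sigma^2+2e'\Sigma\Delta+o(\|\Delta\|^2+\tau^2).\tag{11}$$

It remains to evaluate $e'\Sigma\Delta$. Take $0<3\eta<\nu-\theta$. If $N\|\Delta\|^2>m^{\theta+\eta}$, then $\|e\|^2+s/N=o(\|\Delta\|^2)$ and the claim follows.

Otherwise $f_\lambda\le2m^{\theta+2\eta}$ by Property 1, so $\|\Delta\|_G\le C\|\Delta\|$. Put $u=G_{SS}^{-1}(G\Delta)_S$, for which $\|u\|\le C\|\Delta\|$. Substituting $x_j=X_S\gamma_j+W_j$ gives

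$$e'\Sigma\Delta=e'\Sigma u-a'W\Delta_T,\qquad a=X_SG_{SS}^{-1}\Sigma_{SS}e/N .$$

The vector $a$ is independent of $W$ and does not depend on the candidate, so $\|W'a\|_\infty\le C\tau\|e\|$ whp. By Property 1 and $m^\eta\|e\|^2\log m=o(1)$,

$$|a'W\Delta_T|\le C\tau\|e\|\sqrt{f_\lambda}\,\|\Delta\|=o(\|\Delta\|^2+\tau^2).$$

For $E\subset S$, let $L_E$ be the span of $\beta$, $\hat w$ and the columns of $G_{SS}^{-1}$ indexed by $E$. Let $\Pi_E$ be the $\Sigma$-orthogonal projection onto $L_E$. Given $X_S$, these spaces are fixed and $e$ is Gaussian. A chi-square bound and a union bound over $E$ give

$$\|\Pi_Ee\|_\Sigma^2\le C|E|\tau^2+o(\tau^2)\quad\text{for all }E.$$

By (10) and (A4), $|D|\tau^2=o(\|\Delta\|^2)$. Hence $\|\Pi_De\|_\Sigma^2=o(\|\Delta\|^2+\tau^2)$.

The second part of (10) implies $u-(\alpha-1)e\in L_D$. Therefore

$$e'\Sigma u=(\Pi_De)'\Sigma u+(\alpha-1)\big(\|e\|_\Sigma^2-\|\Pi_De\|_\Sigma^2\big).$$

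The first term is $o(\|\Delta\|^2+\tau^2)$. The last bracket is nonnegative and equals $s/N+o(s/N+\|\Delta\|^2+\tau^2)$. Replacing $\alpha-1$ by $\min(\alpha-1,1)$ can only decrease the expression, and it changes nothing if $\alpha\le2$. ∎

### 3.3 The cost of bias

Put $\hat B=\min_t\|\hat w-tb^o\|_G^2$, and define

$$h(\lambda)=\begin{cases}\lambda^2\|\hat w\|_G^2&\text{for LASSO},\\[2pt] \lambda^2\hat B+2\lambda\,\dfrac sN\,\dfrac{\|\beta\|_1}{\|\beta\|_\Sigma^2}&\text{for LASSO-S},\\[2pt] 0&\text{for R-LASSO}.\end{cases}$$

In all cases,

$$t\,h(\lambda)\le h(t\lambda)\le t^2h(\lambda)\qquad(t\ge1).\tag{12}$$

**Property 3.** *For LASSO and LASSO-S, the following hold whp.*

1. *If $\lambda\le\bar\lambda$ and $R_\lambda\le s$, then $\alpha=1+o(1)$ and*
$$\sqrt Q=(1+o(1))\sqrt{h(\lambda)}+O\big(\sqrt{R_\lambda/N}\big).$$
*The same holds if $\|\Delta\|_\Sigma$ is replaced by $\|\Delta\|_G$ in $Q$.*
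2. *$Q\ge c\,h(\bar\lambda)$ for all $\lambda\in\Lambda$ with $\lambda\ge\bar\lambda$.*
3. *$1+Nh(\tau)=Bm^{o(1)}$. Moreover,*
$$\hat B\asymp_PB_0+\frac{s(s-1)}{N}\big(1+\|\beta\|^{-2}\big).\tag{13}$$

*Proof.* For LASSO, $\Delta=d-\lambda\hat w$ gives part 1. For $\lambda\ge\bar\lambda$ we have $T=\emptyset$, so $N\|\hat b_\lambda-b^o\|_G^2=\|y-X\hat b_\lambda\|^2-\|r\|^2$. The residual is nondecreasing in $\lambda$, and hence

$$\|\hat b_\lambda-b^o\|_G^2\ge\bar\lambda^2\|\hat w\|_G^2 .\tag{14}$$

This gives part 2. The first claim of part 3 follows from $\|\hat w\|_G^2\asymp s$. We turn to LASSO-S and write $\hat b=\hat b_\lambda$.

*Part 1.* All vectors involved have at most $2s$ nonzero entries. Since $\|d\|\le\sqrt{s/N}$, (7) gives $\|\hat b-\beta\|=o(\|\beta\|)$ and $\|\hat b\|_1=(1+o(1))\|\beta\|_1$. By (2),

$$\alpha-1=(1+o(1))\lambda\|\beta\|_1/\|\beta\|_\Sigma^2\le C\bar\lambda/\beta_{\min}=o(1).$$

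Write $\hat w=tb^o+w^\perp$, with $w^\perp$ being $G$-orthogonal to $b^o$. Then $\|w^\perp\|_G^2=\hat B$ and $\lambda t=o(1)$. With $g=d-\lambda w^\perp$, we have $\hat b=(1-\lambda t)b^o+g$. Since $\alpha=(\hat b'Gb^o+\xi'd)/\|\hat b\|_G^2$,

$$\Delta=\frac1{1-\lambda t}\Big(g-\frac{g'G\hat b}{\|\hat b\|_G^2}\hat b\Big)+\frac{\xi'd}{\|\hat b\|_G^2}\hat b .$$

Here $\hat b'Gw^\perp=(\hat b-b^o)'Gw^\perp=o(\|\beta\|\hat B^{1/2})$, and $|\xi'd|\le C\tau\sqrt s\|d\|=o(\|\beta\|\|d\|)$. Thus $\Delta=-\lambda w^\perp+o(\lambda\hat B^{1/2})+O(\|d\|)$, which proves part 1.

*Part 2.* If $\hat b\ne0$, then $v_\lambda=\hat b/\|\hat b\|_G$ maximizes $y'Xv/N-\lambda\|v\|_1$ subject to $\|v\|_G=1$. Comparing two values of $\lambda$ shows that $\|v_\lambda\|_1$, and then $y'Xv_\lambda$, are nonincreasing. The residual sum of squares of LASSO-S is $\|y\|^2-(y'Xv_\lambda)^2/N$, or $\|y\|^2$ if $\hat b=0$, so it is nondecreasing. Since $T=\emptyset$, part 1 at $\bar\lambda$ gives $\|\Delta\|_G^2\ge c\bar\lambda^2\hat B$.

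Next, $\alpha\hat b$ is the $G$-projection of $b^o$ onto the span of $\hat b$. Hence $\|\hat b\|_G\le C\|\beta\|$ and, by (14),

$$\|\Delta\|_G^2+(\alpha-1)^2\|\hat b\|_G^2=\|\hat b-b^o\|_G^2\ge c\bar\lambda^2s .$$

So either $\|\Delta\|_\Sigma^2\ge s/N$, or $\alpha-1\ge c\bar\lambda\sqrt s/\|\beta\|\ge c\bar\lambda\|\beta\|_1/\|\beta\|_\Sigma^2$. The last quantity is $o(1)$. In both cases $Q$ is at least a constant times the second term of $h(\bar\lambda)$.

*Part 3.* Put

$$\mu=\Sigma_{SS}^{-1/2}z,\qquad \psi=\Sigma_{SS}^{1/2}\beta/\|\beta\|_\Sigma,\qquad v=\Sigma_{SS}^{-1/2}X_S'y/N .$$

By Lemma 1, $\hat B\asymp\min_t\|\mu-tv\|^2$. Decompose $\mu=\mu_1\psi+\mu^\perp$ orthogonally. Then $\mu_1=\|\beta\|_1/\|\beta\|_\Sigma$, $\|\mu^\perp\|^2=B_0$ and $\mu_1^2+B_0\asymp s$.

The part of $X_S\Sigma_{SS}^{-1/2}$ orthogonal to $\psi$ is independent of $(y,\psi'v)$. Hence $v=(\psi'v)(\psi+\omega Z)$, where $\omega=\|y\|/(N\psi'v)$ and $Z$ is standard normal on $\psi^\perp$ and independent of $\omega$. Since $\psi'v=(1+o(1))\|\beta\|_\Sigma$, we have $\omega^2\asymp(1+\|\beta\|^{-2})/N$ and $s\omega^2=o(1)$. The direction of $v$ is therefore within $o(1)$ of $\psi$, and

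$$\min_t\|\mu-tv\|^2=(1+o(1))\|\mu^\perp-\mu_1\omega Z\|^2\asymp_PB_0+\mu_1^2\omega^2(s-1).$$

The lower bound in the last step uses Anderson's inequality and the triangle inequality. Since $s\omega^2=o(1)$, we may replace $\mu_1^2$ by $\mu_1^2+B_0$. This proves (13).

Put $\varphi=\sqrt{s/N}/\|\beta\|=o(1)$. Up to a factor $m^{o(1)}$, the quantity $1+Nh(\tau)$ now equals $1+B_0+s^2/N+s\varphi^2+\sqrt s\mu_1\varphi$. Since $\mu_1\le C\sqrt s$ and $s\le C(\sqrt s\mu_1+B_0)$, this is of order $1+B_0+s^2/N+s\varphi\asymp B$. ∎

### 3.4 The boundary for consistency

**Theorem 1.** *Assume (A1)–(A5). Tune LASSO, LASSO-S or R-LASSO by $K$-fold cross validation, and suppose that its bias dimension is $B=m^{\kappa+o(1)}$.*

1. *If $\kappa<1/K$, the final estimator has the same sign vector as $\beta$ with probability tending to one.*
2. *If $\kappa>1/K$, it contains $m^{(K\kappa-1)/(K-1)+o_P(1)}$ noise variables. In particular, the probability of selecting $S$ tends to zero.*
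3. *If $\kappa>0$, then*
$$\hat\lambda=(1+o_P(1))\,\sigma\sqrt{\frac{K}{K-1}\cdot\frac{2(1-\kappa)\log m}{n}} .$$

*Proof.* Here $N$, $\tau$ and $\ell$ refer to the training size. Let $H$ be the sum of the functions $h$ over the folds, and let $\hat\ell=\ell(\hat\lambda)$. Note that $\kappa\le\theta<\nu$.

*Step 1: $\hat\ell\le\kappa+o_P(1)$.* Take $\lambda_0\in\Lambda\cap[2\tau,3\tau]$, with $\lambda'=0$ for R-LASSO. By Lemma 3(1), $R_{\lambda_0}=0$ in every fold, and the R-LASSO candidate equals $b^o$. We compare the selected candidate with this one, using Properties 2 and 3 and (12). In every fold, the selected candidate satisfies

$$Q\le CH(\tau)+o(\tau^2)\le m^{\kappa+o(1)}/N .\tag{15}$$

Property 1 gives $f_{\hat\lambda}\le m^{\kappa+o(1)}$. The lower bound in Lemma 3(3) proves the claim.

*Step 2: if $\kappa>0$, then $\hat\ell\ge\kappa-o_P(1)$.* Fix $\eta\in(0,\kappa)$ and choose $\lambda_1\in\Lambda$ with level in $[\kappa-\eta/2,\kappa-\eta/3]$. For $\lambda_1\le\lambda\le\bar\lambda$, Lemma 3(2) gives $R_\lambda\le m^{\kappa-\eta/4}\le s$. In the same range, $Nh(\lambda)\ge m^{\kappa-o(1)}$. Properties 2 and 3 give, in every fold,

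$$V=(1+o(1))h(\lambda)\quad(\lambda_1\le\lambda\le\bar\lambda),\qquad V\ge c\,h(\bar\lambda)\quad(\lambda\ge\bar\lambda).\tag{16}$$

Any $\lambda$ of level at most $\kappa-\eta$ exceeds $\lambda_1$ by a fixed factor larger than one, and $\bar\lambda/\lambda_1\to\infty$. By (12) and (16), such a $\lambda$ has larger validation error than $\lambda_1$. This proves the claim. With Step 1, it also proves part 3.

*Step 3: the full sample.* The level of $\hat\lambda$ at sample size $n$ is

$$1-\frac K{K-1}(1-\hat\ell)=\frac{K\hat\ell-1}{K-1}.\tag{17}$$

Lemma 3 holds simultaneously over $\Lambda$, so we may apply it to the full sample at the random value $\hat\lambda$.

If $\kappa>1/K$, then (17) converges to a point of $(0,\nu)$, and Lemma 3(2) and (3) prove part 2.

If $\kappa<1/K$, then (17) is whp below a negative constant, and Lemma 3(1) shows that no noise variable is selected. If also $\hat\lambda\le\bar\lambda$, the final estimator is $\bar b_{\hat\lambda}$, $\hat\alpha\bar b_{\hat\lambda}$ or $\bar b_{\hat\lambda'}$. It has the correct signs by (7).

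*Step 4: the event $\hat\lambda>\bar\lambda$.* On this event, Property 3(2), (12) and (15) give $c(\bar\lambda/\tau)H(\tau)\le CH(\tau)+o(\tau^2)$. Thus $H(\tau)=o(\tau^2)$, which holds trivially for R-LASSO. For LASSO it is impossible, because $H(\tau)\ge c\tau^2$.

For the other two methods, (15) gives $\|\Delta\|=o(\tau)$. Hence $D=T=\emptyset$ in every fold.

For R-LASSO, it follows that $A_{\hat\lambda}=S$ and $\Delta=-\hat\lambda'\hat w$, so $\hat\lambda'=o(\tau)$. The pair $(\bar\lambda,\hat\lambda')$ then gives the same fit in every fold, which contradicts the rule for ties. The same contradiction arises for LASSO-S with $s=1$, where both $\hat\lambda$ and $\bar\lambda$ give $b^o$.

It remains to treat LASSO-S with $s\ge2$. In the first fold, (10) gives

$$\alpha\hat\lambda\hat w=(\alpha-1)b^o-\Delta .$$

Therefore $\alpha\hat\lambda\hat B^{1/2}\le\|\Delta\|_G$ and $(\alpha-1)\|\beta\|\le C(\alpha\hat\lambda\sqrt s+\|\Delta\|)$. By (13),

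$$\alpha\hat\lambda s/\sqrt n=o_P(\tau),\qquad(\alpha-1)\sqrt{s/n}=o_P(\tau).$$

Let $b_n^o$ and $\hat w_n$ denote the full-sample versions of $b^o$ and $\hat w$. By Lemma 1,

$$\alpha(b_n^o-\hat\lambda\hat w_n)=b_n^o+\Delta+(\alpha-1)(b_n^o-b^o)-\alpha\hat\lambda(\hat w_n-\hat w)=b_n^o+o_P(\tau).$$

So $b_n^o-\hat\lambda\hat w_n$ has sign vector $z$, and it solves the full-sample problem (1) restricted to $S$. Since no noise variable is selected, it is the LASSO solution. This completes part 1. ∎

We make three remarks on this theorem.

- For LASSO, $\kappa=\theta$ and the boundary is $s=m^{1/K}$. For R-LASSO, $\kappa=0$, so Meinshausen's conjecture holds under (A1)–(A5) for every $K\ge2$.
- Even above the boundary, the proportion of wrongly selected variables tends to zero. By (7), the total number of added and missed variables is at most $R_{\hat\lambda}$. This is $o_P(s)$, because $(K\kappa-1)/(K-1)<\kappa\le\theta$.
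- It may seem natural to correct for the training size by multiplying $\hat\lambda$ by $\sqrt{(K-1)/K}$. For $0<\kappa<1/K$, this destroys consistency. By part 3 and Lemma 3, the corrected fit contains $m^{\kappa+o_P(1)}$ noise variables.

### 3.5 Weak signals

For LASSO, the exclusion of noise variables needs no condition on the size of the coefficients.

**Theorem 2.** *Assume (A1)–(A3), (A5) and $\theta<1/K$. With probability tending to one, $K$-fold cross-validated LASSO selects no noise variable.*

*Proof.* At $\lambda_0\in\Lambda\cap[2\tau,3\tau]$, Lemma 3(1) gives $\Delta=-\lambda_0G_{SS}^{-1}\hat z_S$. Thus $V\le Cs\tau^2$ by (11).

Fix $\eta\in(0,\nu-\theta)$ and let $\ell\ge\theta+\eta$. The optimality condition gives $|\xi_j-(G\Delta)_j|\le\lambda$ for all $j$. By Lemma 2(2), at least $m^{\theta+\eta/2}$ indices have $|(G\Delta)_j|\ge\delta\tau$. By (6),

$$\|\Delta\|^2\ge c\,m^{\theta+\eta/2}\tau^2/\log^2m\gg s\tau^2+\|e\|^2 .$$

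Hence $V\gg s\tau^2$ by (11), in every fold. So $\hat\ell\le\theta+o_P(1)$, and we conclude by (17) and Lemma 3(1). ∎

### 3.6 Comparison to SURE

For known $\sigma$, the criterion of [5] with zero stabilizing constant is, up to an affine transformation,

$$\|y-Xb\|^2+2\sigma^2\{1+\alpha(|A_\lambda|-1)\},\tag{18}$$

computed on the full sample. For $\alpha=1$ it is SURE for LASSO [21].

**Theorem 3.** *Assume (A1)–(A5). Tune LASSO or LASSO-S by minimizing (18) over $\Lambda$, and suppose that $B=m^{\kappa+o(1)}$ with $\kappa>0$. Then at least $m^{\kappa-o_P(1)}$ noise variables are selected.*

*Proof.* Take $N=n$ and write $k=|A_\lambda|$. Minimizing (18) is equivalent to minimizing

$$U=\|\Delta\|_G^2-2\xi'\Delta+\frac2n\{(\alpha-1)(k-1)+k-s\}.$$

Choose $\eta$ and $\lambda_1$ as in Step 2 above, and note that $s\to\infty$.

For $\lambda_1\le\lambda\le\bar\lambda$, we have $|k-s|\le R_\lambda$ and $|\xi'\Delta|\le C\sqrt{\log m}\,R_\lambda/n$. Property 3(1) gives $U=(1+o(1))h(\lambda)$.

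For $\lambda\ge\bar\lambda$, we have $\xi'\Delta=0$, $k\ge s-|D|$ and $|D|/n=o(\|\Delta\|^2)$. Hence $U\ge(1-o(1))Q\ge c\,h(\bar\lambda)$.

Thus (16) holds for $U$, and the selected level exceeds $\kappa-\eta$ whp. Lemma 3(3) completes the proof. ∎

## 4. Examples

### 4.1 Fixed sparsity

Let $s$, $\sigma$ and the nonzero coefficients be fixed. Let $m\to\infty$ at most polynomially in $n$. Assume (A2), (A5) and the irrepresentable condition $\rho<1$. Then $\kappa=0$ for all three methods, and all are consistent for every $K\ge2$. The inconsistency known in fixed dimension therefore disappears as the number of noise variables grows.

### 4.2 When scaling moves the boundary

Let $\Sigma=I$ and $\sigma=1$. Then $B_0=sv/(1+v)$, where $v$ is the squared coefficient of variation of the nonzero $|\beta_j|$.

If the magnitudes are $1$ and $2$ in equal numbers, as in the experiment of [5], then $B_0=s/10$. Scaling removes nine tenths of the squared bias, but the boundary stays at $s=m^{1/K}$. If all magnitudes equal one, then $B\asymp1+s^2/n$, and the boundary moves to $s=\sqrt n\,m^{1/(2K)}$.

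The table shows the number of noise variables given by Theorem 1 for $K=10$ and $n=m^{0.9}$, omitting factors $m^{o(1)}$.

| $s$ | LASSO | LASSO-S, magnitudes 1 and 2 | LASSO-S, magnitudes 1 | R-LASSO |
|---|---|---|---|---|
| $m^{0.05}$ | $0$ | $0$ | $0$ | $0$ |
| $m^{0.4}$ | $m^{1/3}$ | $m^{1/3}$ | $0$ | $0$ |
| $m^{0.7}$ | $m^{2/3}$ | $m^{2/3}$ | $m^{4/9}$ | $0$ |

These statements are asymptotic. For $K=10$ and $m=10^4$, the value $m^{1/K}$ is only about $2.5$. The over-selection seen in simulations of cross-validated LASSO [3, 4, 18] is therefore compatible with Theorem 1.

## 5. Conclusions and future works

Shrinkage bias obstructs model selection by $K$-fold cross validation precisely when the exponent of the bias dimension exceeds $1/K$, apart from the boundary case. Below this value LASSO needs no correction. A single scaling value moves the boundary only when the bias is nearly parallel to the signal, while relaxation removes the boundary altogether. Since the effect comes from the gap between the training size and the full sample size, SURE does not share it.

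The case $\kappa=1/K$, growing $K$, and SURE at $\kappa=0$ remain open here, as they require the logarithmic factors that we have not tracked. Our proofs also rely on the independence of $W$ from $(X_S,y)$, and an extension to non-Gaussian designs is left for future work.
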